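# The Detectability Threshold for Changepoints in Sparse Dynamic Stochastic Block Models with Unknown Communities

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the offline estimation of a single changepoint in a multilayer stochastic block model with $n$ nodes, $T$ layers, $K$ unknown communities and sparsity $d$. Chatterjee, Mukherjee and Sadhukhan (2025) derived a lower bound $\theta_0$ on the detectable signal strength. Their upper bound is larger by a factor of at least $\sqrt{K\log K}$ and needs very accurate clustering. We determine the threshold up to constants and show that it has two phases, governed by the separation $\lambda$ of the communities in the time-averaged network. If $Td\lambda^2\ge CK\log K$, the threshold is $\theta_0$, with no loss in $K$ or $T$, and our estimator also attains the minimax localization rate. If $Td\lambda^2\le cK\log K$, the threshold is $\sqrt{n/K}\,\theta_0$, as for networks without communities. These results hold at every sparsity level and for all $2\le K\le n/\log^4 n$. Under an eigenvalue condition, $\theta_0$ is attained in polynomial time once $Td\lambda^2\ge CK^2$. For $K\le\sqrt n$, low-degree polynomials cannot relax this requirement by more than logarithmic factors.

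## 1 INTRODUCTION

Social, biological and political networks are often observed repeatedly, and one would like to know when their structure changed. Communities should make this easier, because they reduce the number of parameters from order $n^2$ to order $K^2$. The communities are unknown, but all layers can be used to learn them. One may therefore hope to detect a change that is far too weak to reveal any community by itself.

Chatterjee, Mukherjee and Sadhukhan (2025), henceforth CMS, developed this idea for multilayer stochastic block models (MSBMs). They left open the optimal signal strength when $K$ grows. In this article we find it, and we identify how pronounced the communities must be in order to help. Changing their separation by a constant factor changes the detectability threshold by a factor of order $\sqrt{n/K}$.

## 2 CONTRIBUTIONS AND COMPARISON WITH RELATED WORKS

### 2.1 Setup

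Fix $\beta\ge2$. Let $K\ge2$, $m:=n/K\ge2\beta$, $\rho\in(0,1]$, $d:=n\rho$ and $3\le\kappa\le T/2$. A labelling $z:[n]\to[K]$ is *balanced* if every community has size in $[m/\beta,\beta m]$.

**Definition 2.1.** The model consists of a balanced $z$, symmetric matrices $B_0,B_1\in[0,\rho]^{K\times K}$ and a changepoint $\kappa\le\tau\le T-\kappa$. We observe symmetric matrices $A^{(1)},\dots,A^{(T)}$ with zero diagonal. The entries $A^{(t)}_{ij}$, $i<j$, are independent Bernoulli variables with mean $(B_0)_{z_iz_j}$ for $t\le\tau$ and $(B_1)_{z_iz_j}$ for $t>\tau$.

As in CMS, merging and splitting are covered by taking $z$ to be the common refinement of the two partitions. Let $Z$ be the membership matrix and $\Pi$ the orthogonal projection onto its column space. Put
$$\bar B=\frac\tau TB_0+\Big(1-\frac\tau T\Big)B_1,\qquad \operatorname{sep}(\bar B)=\min_{a\ne b}\Big\{\frac{\bar B_{aa}+\bar B_{bb}}2-\bar B_{ab}\Big\}.$$

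For $\lambda\in(0,1]$, let $\mathcal P(\lambda,\theta)$ be the class of models with $\operatorname{sep}(\bar B)\ge\rho\lambda$ and $\|B_0-B_1\|_F\ge\theta$. Let $\mathcal P_0(\lambda)$ be the class with the same separation and $B_0=B_1$. Since $\operatorname{sep}(\bar B)\ge\lambda_{\min}(\bar B)$, this separation condition is weaker than the eigenvalue condition of CMS.

The two relevant signal strengths are
$$\theta_0=\sqrt{\Big(\frac Kn\Big)^3\frac d\kappa},\qquad \theta_{\rm g}=\sqrt{\frac nK}\,\theta_0 .$$
The class parameters, including the bounds $\kappa$ and $\rho$, are treated as known. Constants $c,C>0$ depend only on $\beta$ unless stated otherwise, and may change from line to line.

### 2.2 Our Contributions

We obtain the following orders for the detectability threshold. The precise conditions are in Section 4.

| Separation | All procedures | Efficient procedures |
|---|---|---|
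| $Td\lambda^2\le cK\log K$ | $\theta_{\rm g}$ | $\theta_{\rm g}$ |
| $CK\log K\le Td\lambda^2\le K^2/\mathrm{polylog}(n)$ | $\theta_0$ | $\theta_{\rm g}$ up to logarithms (low-degree bound, $K\le\sqrt n$) |
| $Td\lambda^2\ge CK^2$ | $\theta_0$ | $\theta_0$ (under an eigenvalue condition) |

In the last two rows, at signal strength $w\theta_0$ with $w\ge C$, the minimax localization error has order
$$\kappa\Big(\frac1{Kw^2}+\frac1{w^4}\Big).$$
When this quantity tends to zero, $\tau$ is found exactly with probability tending to one.

### 2.3 Summary of Related Theoretical Results

- CMS (Theorem 4.4) need a signal larger than $\sqrt{K\log K}\,\theta_0$. Their clustering step (Proposition 4.5) also needs $\|B_0-B_1\|_F\gtrsim K^5(Td)^{-1/4}$, which for bounded $d$ forces $T\gtrsim n^4$. Our conditions on $Td\lambda^2$ do not involve the signal.
- Bhattacharjee et al. (2020), as summarized by CMS, need $d\gg n^{3/5}$ and a signal larger than $\sqrt{KT/\kappa}\,\theta_0$.
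- Bhattacharyya et al. (2020), Wang et al. (2021) and Enikeeva and Klopp (2021) treat unstructured networks, where the threshold corresponds to $\theta_{\rm g}$ up to logarithms. Their lower bounds impose no community separation.
- For vectors in $\mathbb R^p$, the detection boundary scales as $\sqrt p$ (Liu et al., 2021). Wang and Shao (2020) obtain the analogue of the rate $w^{-4}$ under cumulant conditions and a logarithmic signal condition. These results correspond to known communities and $p\asymp K^2$.
- The scales $K\log K$ and $K^2$ are familiar from community recovery in one network (Banks et al., 2016; Chin et al., 2025). Failure of recovery does not by itself rule out detecting a change. Theorems 4.1 and 4.2 supply the required lower bounds.

## 3 PROPOSED METHODOLOGY

### 3.1 Splitting the Observations

Draw independent uniform variables $\omega_{ij}\in\{0,1,2\}$, $i<j$. Give the observation $A_{ij}^{(t)}$ the *role* $\omega_{ij}+t \bmod 3$. Let $A^{(t,s)}$ be the symmetric matrix that keeps the entries of $A^{(t)}$ with role $s$ and is zero elsewhere. Put
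$$Y=\frac3T\sum_{t=1}^TA^{(t,0)}.$$
The entries $Y_{ij}$, $i<j$, are independent with means $\bar P_{ij}$, where $\bar P=Z\bar BZ^\top$.

### 3.2 Estimation of the Community Structure

Let $\mathcal H_r$ be the set of symmetric $n\times n$ matrices with entries in $[0,r/n]$ and row sums one. Note that $\Pi\in\mathcal H_{\beta K}$. We compute a *smoother* $H\in\mathcal H_r$ from $Y$ in one of three ways.

**(a) Exhaustive search ($r=\beta K$).** For a balanced $z'$ with community sizes $n'_a$, let
$$(W_{z'})_{ij}=\frac{\mathbf 1\{i\ne j,\ z'_i=z'_j\}}{n'_{z'_i}-1}.$$
Let $\hat z$ maximize $\langle W_{z'},Y\rangle$, and let $H$ be the projection associated with $\hat z$.

**(b) Convex program ($r=\beta K$).** If $Td\ge\sqrt n$, put $\tilde Y=Y$. Otherwise, take the graph $\{ij:Y_{ij}>0\}$ and delete all edges at vertices of degree above $C_0Td$, with $C_0$ from (F3) in Section A. Let $\tilde Y$ be $3/T$ times its adjacency matrix. Choose $H\in\mathcal H_r$ minimizing $\|(I-H)\tilde Y\|_{\rm op}$ to within $\rho$. This is a semidefinite program.

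**(c) No smoothing ($r=n$).** Take $H=I$.

### 3.3 Estimation of the Changepoint

**Algorithm 1.** *Input:* the split data, $H\in\mathcal H_r$, $\kappa$, $\rho$ and $C_s>0$.

1. With $k=\lfloor\kappa/3\rfloor$, compute
$$X=\frac1k\Big(\sum_{t\le3k}A^{(t,1)}-\sum_{t>T-3k}A^{(t,1)}\Big),\qquad V=HXH.$$
2. Compute $y_t=\langle V,A^{(t,2)}\rangle$ for $t\in[T]$.
3. For $\ell=0,1,2$, let $\mathcal T_\ell=\{t\in[T]:t\equiv\ell \bmod 3\}$. Let $a_\ell$ and $b_\ell$ be the averages of $y_t$ over the first $k$ and the last $k$ elements of $\mathcal T_\ell$.
4. Declare a change if $\sum_\ell(a_\ell-b_\ell)\ge C_sr\rho/\kappa$.
5. Return $\hat\tau=\max_\ell\hat\tau_\ell$, where
$$\hat\tau_\ell\in\operatorname*{argmax}_{s\in\mathcal T_\ell}\sum_{t\in\mathcal T_\ell,\ t\le s}\Big(y_t-\frac{a_\ell+b_\ell}2\Big).$$

Given $H$, the running time is $O(n^2T+n^3)$.

### 3.4 Motivation behind the Estimation Algorithm

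The smoother is computed from separate observations, so its errors can weaken a change but cannot create one. Constant accuracy is therefore enough. Inner products of independent contrasts also avoid the bias of a squared norm.

The latter device appears in Chen and Qin (2010) and Wang et al. (2021). Projection on a direction learned from held-out data follows Wang and Samworth (2018).

## 4 MAIN RESULTS

All proofs are in the supplementary material.

### 4.1 Lower Bounds

Throughout this subsection, $\lambda\le1/8$, $\kappa\le T/4$ and $0<\theta\le K\rho/12$. The last restriction only affects constants, since no signal exceeds $K\rho$. The *risk* of a test is the sum of its worst-case errors over $\mathcal P_0(\lambda)$ and $\mathcal P(\lambda,\theta)$.

**Theorem 4.1 (Lower Bound).** *For every $\varepsilon>0$ there are $c>0$ and $n_0$ with the following property. Suppose that $n\ge n_0$, $K\le n/\log^4n$,*
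$$Td\lambda^2\le cK\log K\qquad\text{and}\qquad\theta\le c\,\theta_{\rm g}.$$
*Then every test has risk at least $1-\varepsilon$, and*
$$\inf_{\hat\tau}\sup_{\mathcal P(\lambda,\theta)}\mathbb P(|\hat\tau-\tau|\ge T/4)\ge\tfrac12-\varepsilon .$$
*This remains true on the subclasses where $\lambda_{\min}(\bar B)\ge\rho\lambda$.*

**Theorem 4.2 (Low-Degree Lower Bound).** *For every $\varepsilon>0$ there is $c>0$ with the following property. Suppose that $D\ge1$, $K\le\sqrt n$,*
$$Td\lambda^2\le cK^2/D^4\qquad\text{and}\qquad\theta\le c\,\theta_{\rm g}/D^2.$$
*Let the labels be i.i.d. uniform. There are a model $\mathbb P_0$ without change and a model $\mathbb P_1$ with signal $\theta$ at $\tau=\kappa$, both with $\lambda_{\min}(\bar B)\ge\rho\lambda$, such that every polynomial $f$ of degree at most $D$ in the observations satisfies*
$$|\mathbb E_1f-\mathbb E_0f|\le\varepsilon\sqrt{\operatorname{Var}_0f}.$$

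These labels are balanced with probability $1-o(1)$. The theorem concerns polynomials, and is evidence rather than proof of hardness for general algorithms.

The next bound holds even if $z$ is known. Its case $h=\kappa$ recovers the order $\theta_0$ found by CMS.

**Proposition 4.3.** *Write $\theta=w\theta_0$. For every $\varepsilon>0$ there is $c>0$ such that, for every integer $1\le h\le\kappa$ with $h\le c\kappa\max\{(Kw^2)^{-1},w^{-4}\}$,*
$$\inf_{\hat\tau}\sup_{\mathcal P(\lambda,\theta)}\mathbb P(|\hat\tau-\tau|\ge h/2)\ge\tfrac12-\varepsilon.$$
*If $w\le c$, every test has risk at least $1-\varepsilon$.*

### 4.2 Upper Bound

**Theorem 4.4 (Upper Bound).** *Let $H\in\mathcal H_r$ be a function of $Y$, and let $0<C_s\le\kappa nd/r$. Put*
$$w=\frac{\|B_0-B_1\|_F}{\sqrt{r/K}\,\theta_0},\qquad \pi=\mathbb P\big(\|(I-H)\Pi\|_{\rm op}>1/40\big).$$

*i) (Type-I error) If $B_0=B_1$, a change is declared with probability at most $Ce^{-cC_s}$.*

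*ii) (Type-II error) If $w^2\ge5\beta^2C_s$, no change is declared with probability at most $Ce^{-cw^2}+Ce^{-cm}+\pi$.*

*iii) (Localization) For all $\eta\in(0,1]$,*
$$\mathbb P(|\hat\tau-\tau|\ge\eta\kappa)\le C\exp\big(-cw^2\min\{r\eta,\sqrt\eta\}\big)+Ce^{-cm}+\pi .$$

For $r=\beta K$ the exponent in iii) is at least $c\eta w^2$. The corresponding exponent in CMS has order $\eta^2w^2/K$.

**Proposition 4.5.** *The three smoothers satisfy the following bounds.*

*(a) If $\operatorname{sep}(\bar B)\ge\rho\lambda$ and $Td\lambda^2\ge CK\log K$, exhaustive search has $\pi\le Ce^{-cm}$.*

*(b) If all singular values of $\bar B$ are at least $\rho\lambda$, $Td\lambda^2\ge CK^2$ and $m\lambda\ge C$, the convex program has $\pi\le C/n$.*

*(c) The choice $H=I$ has $\pi=0$.*

Up to its constant, the condition $m\lambda\ge C$ is also assumed by CMS.

**Corollary 4.6.** *Let $2\le K\le n/\log^4n$, $\lambda\le1/8$, $3\le\kappa\le T/4$, and let $n$ be large. Let $\theta^*$ be the infimum of those $\theta$ for which some estimator has $\mathbb P(|\hat\tau-\tau|\ge\kappa/2)\le1/4$ throughout $\mathcal P(\lambda,\theta)$. Then*
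$$\theta^*\asymp\begin{cases}\theta_0\wedge K\rho&\text{if }Td\lambda^2\ge CK\log K,\\ \theta_{\rm g}\wedge K\rho&\text{if }Td\lambda^2\le cK\log K.\end{cases}$$
*The same holds for the threshold at which testing risk $1/2$ is achievable.*

The lower bounds are Proposition 4.3 and Theorem 4.1. The upper bounds follow from Theorem 4.4 with smoothers (a) and (c) and a large constant $C_s$. If this constant exceeds $\kappa nd/r$, then $\sqrt{r/K}\,\theta_0\gtrsim K\rho$ and the trivial bound $\theta^*\le K\rho$ suffices.

*Remark 4.7.* Take $K=2$, $T=4\kappa$, $Td=\log n$, $\lambda=(\log n)^{-2/3}$ and $\theta=n^{1/4}\theta_0$. Then $Td\lambda\to\infty$ and $\theta/\theta_0\to\infty$, yet Theorem 4.1 rules out consistency. The two conditions summarized in Section 2.2 of CMS therefore do not suffice without the additional proviso in their Proposition 4.5.

## 5 FUTURE DIRECTIONS

We locate the transition only up to a constant factor, and the sharp constant remains open. So do the computational threshold for $K\gg\sqrt n$ and the exact cost of adapting to $\kappa$. We have not treated multiple changepoints or dependent layers.

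---

# Supplementary Material

## A PROOFS OF THE MAIN RESULTS

Besides classical scalar inequalities, we use four published facts. Their constants are absolute.

**(F1)** (Talagrand's inequality; Bousquet, 2002.) Let $N$ be a sum of independent centered Euclidean vectors of norm at most $b$, and let $v=\sup_{\|g\|=1}\operatorname{Var}\langle g,N\rangle$. Then $\|N\|\le2\mathbb E\|N\|+C\sqrt{vx}+Cbx$ with probability at least $1-e^{-x}$.

**(F2)** (Arcones and Giné, 1993, Proposition 2.3.) Let $U=\sum_{i<j\le N}\varphi(\xi_i,\xi_j)$, where the $\xi_i$ are i.i.d., $\varphi$ is symmetric, $|\varphi|\le b$ and $\mathbb E\varphi(\cdot,\xi_1)=0$. Then $\mathbb P(|U|\ge Nbx)\le Ce^{-cx}$. Since $\mathbb EU=0$, it follows that $\mathbb Ee^U\le e^{CN^2b^2}$ when $Nb\le c$.

**(F3)** (Feige and Ofek, 2005; in this form, Gao et al., 2017.) Let $A$ be the adjacency matrix of a graph with independent edges of probability at most $\delta/n$, where $\delta\ge1$. Let $A'$ result from deleting all edges at vertices of degree above $C_0\delta$, for a large absolute constant $C_0$. Then $\|A'-\mathbb EA\|_{\rm op}\le C\sqrt\delta$ with probability at least $1-1/n$.

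**(F4)** (Bandeira and van Handel, 2016.) Consider a symmetric $n\times n$ matrix with independent centered entries, bounded by $b$ and of variance at most $\sigma^2$. Its operator norm is at most $C(\sigma\sqrt n+b\sqrt{\log n})$ with probability at least $1-1/n$.

For an edge set $F$, let $\operatorname{rk}F$ be the size of a spanning forest of $F$. For i.i.d. uniform labels,
$$\mathbb P(z_i=z_j\text{ for all }ij\in F)=K^{-\operatorname{rk}F}.\tag{1}$$

### A.1 Proof of the Lower Bound

We prove Theorem 4.1. Identify $[K]$ with $\mathbb Z_K$, and put
$$\gamma_a=\cos(2\pi a/K),\qquad x_a=\mathbf 1\{a=0\}-1/K,\qquad L=\log(eK).$$
Both $\gamma$ and $x$ are even and sum to zero. The matrix $\Xi=(\gamma_{a-b})$ is positive semidefinite, and $\|\Xi\|_F^2\ge K^2/2$. Let
$$B_*=\rho\big(\tfrac12\mathbf 1\mathbf 1^\top+\lambda I\big),\qquad\alpha=\frac\theta{\rho\|\Xi\|_F}.$$
Then
$$\alpha\le1/8,\qquad n\kappa\rho\alpha^2\le2\theta^2/\theta_{\rm g}^2.\tag{2}$$

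Let $\mathcal I$ be empty, the first $\kappa$ times, or the last $\kappa$ times. Use the matrix $B_*+\alpha\rho\Xi$ at times in $\mathcal I$, and $B_*$ otherwise. All entries lie in $[3\rho/8,3\rho/4]$, and $\bar B\succeq\rho\lambda I$.

Draw i.i.d. uniform labels, and let $\mathcal B$ be the event that all community sizes lie in $[m/2,2m]$. Chernoff's bound gives $\mathbb P(\mathcal B^c)\le2Ke^{-m/8}$. Let $\mathbb P_{\mathcal I}$ be the law of the data given $\mathcal B$.

We compare all three laws with one law under which the time series $y_{ij}=(A_{ij}^{(t)})_{t\le T}$ are i.i.d. Fix a small $\zeta>0$. The following three lemmas are proved in Section B. They hold for $c=c(\zeta)$ small and $n$ large, uniformly in the other parameters.

**Lemma A.1.** *There is a law $\nu$ on $\{0,1\}^T$, not depending on $\mathcal I$, such that, given $z_i-z_j=a$, the $\nu$-density of $y_{ij}$ is*
$$1+\bar f+f_a,\qquad f_a=x_a\psi+g_a.$$
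*The functions $\bar f,\psi,g_a$ have $\nu$-mean zero, $g_a=g_{-a}$ and $\sum_ag_a=0$. In $L^2(\nu)$,*
$$\|\psi\|^2\le\zeta KL/n,\qquad\|g_a\|^2\le\zeta/n,\qquad\|\bar f\|^2\le\zeta/n^2.$$

Let $\mathbb Q=\nu^{\otimes\binom n2}$. For a set $G$ of pairs, define
$$\phi_G=\mathbb E_z\Big[\mathbf 1_{\mathcal B}\prod_{ij\in G}f_{z_i-z_j}(y_{ij})\Big],\qquad \mathsf F(t)=\sum_Gt^{|G|}\|\phi_G\|^2_{L^2(\mathbb Q)}.$$

**Lemma A.2.** $\mathsf F(4)\le e^{CL^2}$.

**Lemma A.3.** *If $D=O(\log^2n)$, then $\sum_{1\le|G|\le D}2^{|G|}\|\phi_G\|^2\le C\zeta^3+o(1)$.*

*Proof of Theorem 4.1.* Expanding the product of densities gives
$$\mathbb P(\mathcal B)\frac{d\mathbb P_{\mathcal I}}{d\mathbb Q}=\sum_{G'}\ \sum_{G\subseteq G'}\phi_G\prod_{ij\in G'\setminus G}\bar f(y_{ij}).$$
Terms with different $G'$ are orthogonal. By Cauchy–Schwarz on the inner sum, the squared norm is at most
$$\sum_{G'}2^{|G'|}\sum_{G\subseteq G'}\|\phi_G\|^2\|\bar f\|^{2|G'\setminus G|}\le(1+2\|\bar f\|^2)^{n^2/2}\,\mathsf F(2)\le e^\zeta\,\mathsf F(2).$$

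Take $D=\lceil C'\log^2n\rceil$ with $C'$ large. Sets with $|G|>D$ contribute at most $2^{-D}\mathsf F(4)=o(1)$ to $\mathsf F(2)$. Therefore
$$1+\chi^2(\mathbb P_{\mathcal I},\mathbb Q)\le e^\zeta(1+C\zeta^3)+o(1).$$

For small $\zeta$, the three laws are thus within total variation distance $\varepsilon$ of each other. One has no change. The changepoints of the other two differ by $T-2\kappa\ge T/2$. Le Cam's two-point argument gives both claims. ∎

### A.2 Proof of the Low-Degree Lower Bound

We prove Theorem 4.2 with the recursion of Rush et al. (2023), which builds on Schramm and Wein (2022). We use it in the dual form of Sohn and Wein (2025); see also Skeja et al. (2026).

Take the models of Section A.1 with $\mathcal I=\emptyset$ and $\mathcal I=[\kappa]$, without conditioning on $\mathcal B$. View a set $G$ of coordinates $e=(i,j,t)$ as a multigraph. With $\bar p=\rho/2+\rho\lambda/K$, put
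$$M_\iota(G)=\mathbb E_\iota\prod_{e\in G}(A_e-\bar p)=\mathbb E_z\prod_{(i,j,t)\in G}\big(\rho\lambda x_{z_i-z_j}+\iota\,\alpha\rho\gamma_{z_i-z_j}\mathbf 1\{t\le\kappa\}\big),\qquad\iota=0,1.$$
Define $R$ recursively by $\sum_{F\subseteq G}R(F)M_0(G\setminus F)=M_1(G)$, so that $R(\emptyset)=1$.

*Reduction to a sum over connected multigraphs.* Let $p_e=\mathbb E_0[A_e\mid z]$ and
$$\Lambda=\sum_{|G|\le D}R(G)\prod_{e\in G}\frac{A_e-p_e}{p_e(1-p_e)}.$$
The recursion says that $\mathbb E_0[\Lambda f]=\mathbb E_1f$ for $f=\prod_{e\in G}(A_e-\bar p)$ with $|G|\le D$. The same then holds for every $f$ of degree at most $D$. By Cauchy–Schwarz, it suffices to show $\mathbb E_0(\Lambda-1)^2\le\varepsilon^2$.

Orthogonality given $z$, together with $p_e(1-p_e)\ge\rho/6$, yields
$$\mathbb E_0(\Lambda-1)^2\le\sum_{1\le|G|\le D}R(G)^2(6/\rho)^{|G|}.$$
Both $M_0$ and $M_1$ are multiplicative over connected components. So is $R$, by uniqueness in the recursion. The last sum is therefore at most $e^\Sigma-1$, where $\Sigma$ is its restriction to connected $G$.

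*Bounding $R(G)$.* Let $G$ be connected, with $p$ vertices and $s\ge1$ edges. Inverting the recursion gives
$$R(G)=\sum_{(G_0,\dots,G_j)}(-1)^j(M_1-M_0)(G_0)\prod_{i=1}^jM_0(G_i).\tag{3}$$
The sum is over the at most $s^s$ ordered partitions of $G$ into nonempty parts.

Both $M_\iota$ vanish on a multigraph with a bridge. To see this, add a common uniform element of $\mathbb Z_K$ to all labels on one side of the bridge. Hence $R(G)\ne0$ forces $G$ to be bridgeless. In that case $s\ge p$. Deleting any edge lowers the cycle rank $s-p+1$, so every proper subset $F$ of $G$ has $|F|-\operatorname{rk}F\le s-p$.

Put $b_t=\rho\lambda/K+\alpha\rho\mathbf 1\{t\le\kappa\}$. Write each factor in $M_\iota$ as $\rho\lambda\mathbf 1\{z_i=z_j\}$ plus a remainder of size at most $b_t$. Expand (3), and let $F_i\subseteq G_i$ be the edges on which the indicator is chosen.

The terms with $F_0=G_0$ cancel in $M_1-M_0$, so $F=\bigcup_iF_i$ is a proper subset of $G$. Using (1), $\sum_i\operatorname{rk}F_i\ge\operatorname{rk}F$ and $\rho\lambda\le Kb_t$, we obtain
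$$|R(G)|\le2(2s)^sK^{s-p}\prod_{(i,j,t)\in G}b_t .$$

*Summation.* By (2), $(6/\rho)\sum_tb_t^2\le\xi/n$, where
$$\xi=12Td\lambda^2/K^2+24\theta^2/\theta_{\rm g}^2.$$
There are at most $n^ps^{2s}$ choices for the vertices and the list of $s$ pairs. Summing also over the times gives
$$\Sigma\le\sum_{s=1}^D\sum_{p\le s}4(4s^4\xi)^s(K^2/n)^{s-p}\le\sum_{s\ge1}4s(4D^4\xi)^s.$$
This tends to zero with $c$. ∎

### A.3 Proof of Proposition 4.3

Fix $z$ with community sizes in $[m/2,2m]$. Let $B_1=\rho(\frac12\mathbf 1\mathbf 1^\top+\frac14I)$ and $B_0=B_1+\alpha\rho\Xi$. Here $\Xi$ is symmetric, with zero diagonal and independent uniform signs above it, and $\alpha=\theta/(\rho\sqrt{K(K-1)})\le1/8$. Then $\operatorname{sep}(\bar B)\ge\rho/8$.

We compare the mixtures with $\tau=\kappa+h$ and $\tau=\kappa$. The blocks are independent under both. Consider an off-diagonal block with $N\le4m^2$ pairs and sign $\xi$. Put
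$$q=\rho/2,\qquad g=\frac{(\alpha\rho)^2}{q(1-q)},\qquad\eta=h/\kappa,\qquad y=32w^2/K.$$
Then $\kappa Ng\le y$.

Let $U$ be the data of this block up to time $\kappa$, and let $\bar\xi=\mathbb E[\xi\mid U]$. Pinsker's inequality gives $\mathbb E\bar\xi^2\le2I(\xi;U)\le2y$. With $\xi,\xi'$ independent posterior draws given $U$, the divergence for this block satisfies
$$1+\chi^2=\mathbb E(1+\xi\xi'g)^{hN}\le\cosh(\eta y)+\min\{1,2y\}\sinh(\eta y)\le e^{5\eta\min\{y,y^2\}}.$$
Multiplying over blocks gives $\log(1+\chi^2)\le C\eta\min\{Kw^2,w^4\}$. This proves the first claim.

For the second, compare $\tau=\kappa$ with the constant model $B_1$. Each block has $1+\chi^2\le\cosh y$, so in total $\log(1+\chi^2)\le Cw^4$. ∎

### A.4 Proof of the Upper Bound

We prove Theorem 4.4. Let $\Delta=Z(B_0-B_1)Z^\top$, and let $\Delta^\circ$ be $\Delta$ with its diagonal set to zero.

Condition on $\omega$ and on the observations of role 0. Then $H$ is fixed, the remaining observations are independent, and $\mathbb EX=\Delta^\circ$. Also $k\ge\kappa/5$, $r\ge1$ and $\|H\|_{\rm op}\le1$. Put $\epsilon_t=y_t-\mathbb E[y_t\mid V]$.

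**Lemma A.4.** *Let $\mu>0$ satisfy $\|\Delta\|_F\le\mu\le n\rho$, and put $u=\kappa\mu^2/(r\rho)$. Let $t_1,t_2,\dots$ be fixed distinct times, $h\in[\kappa]$ and $\eta=h/\kappa$. Then*
$$\mathbb P\Big(\exists j\ge h:\Big|\sum_{i\le j}\epsilon_{t_i}\Big|\ge\frac{j\mu^2}{100}\Big)\le C\exp\big(-cu\min\{r\eta,\sqrt\eta\}\big).$$

The proof is in Section B.

*Proof of the type-I error bound.* Take $\mu^2=C_sr\rho/\kappa\le n^2\rho^2$ and $h=k$. Apply Lemma A.4 to each of the six averages $a_\ell,b_\ell$. With probability at least $1-Ce^{-cC_s}$, the test statistic is at most $0.06\mu^2$, which is below the threshold $\mu^2$. ∎

*Proof of the type-II error bound.* Now take $\mu=\|\Delta\|_F$. Balance gives $u\ge w^2/\beta^2$. We may assume that $m$ exceeds a large constant, since otherwise the bounds in ii) and iii) are trivial. Then
$$\|\Delta-\Delta^\circ\|_F^2\le\beta\mu^2/m\le\mu^2/400,\qquad\|\Delta\|_\infty\le\beta\mu/m.$$

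Let $M_\ell$ be the indicator matrix of the pairs having role 2 at times in $\mathcal T_\ell$, and let $\Delta_\ell=\Delta\circ M_\ell$ be the entrywise product. Each pair is included with probability $1/3$. By Hoeffding's inequality over $\omega$, outside an event of probability $Ce^{-cm^2}+\pi$ we have
$$\min_\ell\|\Delta_\ell\|_F^2\ge0.3\mu^2,\qquad\|(I-H)\Pi\|_{\rm op}\le1/40.$$
Assume that the conditioned variables satisfy these bounds. Since $\Delta=\Pi\Delta\Pi$, it follows that $\|H\Delta^\circ H-\Delta\|_F\le\mu/10$.

Given $V$, the mean of $y_t$ along $\mathcal T_\ell$ is constant on each side of $\tau$, and drops by $J_\ell=\langle V,\Delta_\ell\rangle$. We have
$$\mathbb EJ_\ell\ge\|\Delta_\ell\|_F^2-0.1\mu^2\ge0.2\mu^2.$$
Moreover, $J_\ell-\mathbb EJ_\ell=\langle X-\mathbb EX,H\Delta_\ell H\rangle$ has variance at most $4\rho\mu^2/k$ and independent summands bounded by $2\rho/k$. Bernstein's inequality gives $\min_\ell J_\ell\ge0.1\mu^2$ with probability at least $1-Ce^{-cu}$.

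By Lemma A.4 with $h=k$, all six averages are within $0.01\mu^2$ of their means given $V$, with probability at least $1-Ce^{-cu}$. The test statistic is then at least $0.24\mu^2$. This exceeds the threshold when $u\ge5C_s$. ∎

*Proof of the localization bound.* Work on the same events. Let $\tau_\ell=\max\{t\in\mathcal T_\ell:t\le\tau\}$ and $h=\lceil\eta\kappa/3\rceil$. Apply Lemma A.4 to the times of $\mathcal T_\ell$ after $\tau_\ell$ in increasing order, and to those up to $\tau_\ell$ in decreasing order.

Outside the exceptional events, moving $j\ge h$ steps from $\tau_\ell$ lowers the objective in Step 5 by at least
$$j\,(J_\ell/2-0.02\mu^2)>0.$$
Hence $|\hat\tau_\ell-\tau_\ell|\le3(h-1)<\eta\kappa$ for every $\ell$. Since $\tau=\max_\ell\tau_\ell$, the claim follows. ∎

### A.5 Proof of Proposition 4.5

Part (c) is immediate. For the other parts, let $S_{ij}=TY_{ij}/3$. Given $\omega_{ij}$, this is a sum of independent Bernoulli variables whose mean is within $2\rho$ of $\mathbb ES_{ij}$. The Bernoulli moment generating function bound and Hoeffding's lemma give
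$$\mathbb Ee^{s(S_{ij}-\mathbb ES_{ij})}\le e^{2T\rho s^2}\qquad(|s|\le1).\tag{4}$$

*Proof of (a).* We use a union bound stratified by distance, as in Zhang and Zhou (2016). Let $z'$ be balanced, and let $\delta$ be its Hamming distance from $z$ after the best relabelling.

The matrix $W_{z'}$ is doubly stochastic, so
$$\langle W_{z'},\bar P\rangle=\operatorname{tr}\bar P-\sum_{i,j}(W_{z'})_{ij}\Big(\frac{\bar P_{ii}+\bar P_{jj}}2-\bar P_{ij}\Big).$$
With $N_{ab}=|\{i:z_i=a,\ z_i'=b\}|$, this implies
$$\langle W_z-W_{z'},\bar P\rangle\ge\rho\lambda\sum_b\frac{n_b'^2-\sum_aN_{ab}^2}{n_b'}\ge\rho\lambda\delta',\qquad\delta':=\sum_b\big(n'_b-\max_aN_{ab}\big).$$
Map each cluster of $z'$ to its most frequent true label. If $j$ labels are missed, then $\delta'\ge jm/\beta$. Reassigning $j$ clusters makes the map bijective and affects at most $j\beta m$ nodes. Thus $\delta\le(1+\beta^2)\delta'$.

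Next relabel $z'$ optimally. Let $\delta_a$ be the size of the symmetric difference of the two $a$-th communities, so that $\sum_a\delta_a=2\delta$. A misclassified row of $W_{z'}-W_z$ has $\ell^1$ norm at most 2. Any other row in a true community of size $n_a$ has $\ell^1$ norm at most $2\delta_a/(n_a-1)$. The entries therefore have absolute sum at most $10\delta$, and each is at most $2\beta/m$ in size. Hence $\|W_{z'}-W_z\|_F^2\le C\delta/m$.

Apply Chernoff's bound to $\sum_{i<j}(W_{z'}-W_z)_{ij}S_{ij}$, using (4) and the parameter $c\lambda m$. This gives
$$\mathbb P\big(\langle W_{z'},Y\rangle\ge\langle W_z,Y\rangle\big)\le\exp(-c\,\delta\,Td\lambda^2/K).$$
Let $\epsilon=1/(6400\beta)$. At distance $\delta\ge\epsilon m$ there are at most $(eK^2/\epsilon)^\delta$ labellings. If $Td\lambda^2\ge CK\log K$, summing over $\delta$ shows that $\hat z$ has at most $\epsilon m$ errors with probability at least $1-2e^{-\epsilon m}$.

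On this event, for every $v\in\mathbb R^K$,
$$\|(I-H)Zv\|^2\le\|Zv-\hat Zv\|^2\le4\epsilon m\|v\|_\infty^2\le4\epsilon\beta\|Zv\|^2=\|Zv\|^2/1600.\qquad∎$$

*Proof of (b).* The hypotheses imply $Td\ge1$. We first show that, with probability at least $1-C/n$,
$$\|\tilde Y-\bar P\|_{\rm op}\le C\sqrt{d/T}+\rho.\tag{5}$$
The term $\rho$ accounts for the diagonal.

If $Td<\sqrt n$, then $0\le\mathbb ES_{ij}-\mathbb P(S_{ij}>0)\le(T\rho)^2$. This bias has operator norm at most $n(T\rho)^2\le1$, and (F3) gives (5).

If $Td\ge\sqrt n$, put $b=C(\sqrt{T\rho\log n}+\log n)$. By (4), each event $|S_{ij}-\mathbb ES_{ij}|\le b$ has probability at least $1-n^{-4}$. Conditioning on all of them preserves independence and at most doubles the variances. By Cauchy–Schwarz, it shifts each mean by at most $C\sqrt{T\rho}/n^2$. Since $b\sqrt{\log n}\le C\sqrt{Td}$, (F4) gives (5).

Now $\Pi$ is feasible and $(I-\Pi)\bar P=0$. Hence $\|(I-H)\bar P\|_{\rm op}\le3\|\tilde Y-\bar P\|_{\rm op}+\rho$. The matrix $\bar P$ has the same range as $\Pi$, and its nonzero singular values are at least $m\rho\lambda/\beta$. Therefore
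$$\|(I-H)\Pi\|_{\rm op}\le C\Big(\frac K{\lambda\sqrt{Td}}+\frac1{m\lambda}\Big)\le\frac1{40}.\qquad∎$$

## B PROOFS OF VARIOUS LEMMAS

*Proof of Lemma A.1.* Let $q=\rho/2$, $\sigma^2=q(1-q)\ge\rho/4$ and $\nu_0=\mathrm{Ber}(q)^{\otimes T}$. For $\delta\in\mathbb R^T$ put
$$\Phi(\delta)=\prod_t\big(1+\delta_t(y_t-q)/\sigma\big).$$
Let $u=(\rho\lambda/\sigma)\mathbf 1_{[T]}$ and $v=(\alpha\rho/\sigma)\mathbf 1_{\mathcal I}$. The hypotheses and (2) give
$$\|u\|^2\le4cKL/n,\qquad\|v\|^2\le8c^2/n.$$
In particular, both norms are at most $1/4$.

The $\nu_0$-density of a pair with label difference $a$ is
$$\Phi(\gamma_av)+\mathbf 1\{a=0\}\Psi,\qquad\Psi=\Phi(u+v)-\Phi(v).$$
Let $\nu$ have $\nu_0$-density $p_*=1+(\Phi(u)-1)/K\ge1/2$. With $\bar\Phi=K^{-1}\sum_a\Phi(\gamma_av)$, set
$$\psi=\frac\Psi{p_*},\qquad g_a=\frac{\Phi(\gamma_av)-\bar\Phi}{p_*},\qquad\bar f=\frac{\bar\Phi-1+(\Psi-\Phi(u)+1)/K}{p_*}.$$
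The algebraic claims follow by substitution.

By orthonormality of the Bernoulli characters, the degree-$j$ part of $\Phi(\delta)$ is the image of $\delta^{\otimes j}$ under a linear contraction into $L^2(\nu_0)$. Expanding tensor powers and summing over $j$ gives, in $L^2(\nu_0)$,
$$\|\Psi\|\le4\|u\|,\qquad\|\Phi(\gamma_av)-1\|\le2\|v\|,$$
$$\|\bar\Phi-1\|\le2\|v\|^2,\qquad\|\Psi-\Phi(u)+1\|\le16\|u\|\|v\|.$$
The third bound uses $\sum_a\gamma_a=0$. Finally, $\|f/p_*\|^2_{L^2(\nu)}\le2\|f\|^2_{L^2(\nu_0)}$ for every $f$, and $L\le K$. The norm bounds follow for small $c$. ∎

*Proof of Lemma A.2.* Let $z'$ be an independent copy of $z$, with balance event $\mathcal B'$. Write $x_{ij}=x_{z_i-z_j}$ and $x'_{ij}=x_{z_i'-z_j'}$, and use the same convention for other functions of label differences. Since $\max_a\|f_a\|\le1/2$ for large $n$,
$$\mathsf F(4)=\mathbb E\Big[\mathbf 1_{\mathcal B}\mathbf 1_{\mathcal B'}\prod_{i<j}\big(1+4\langle f_{ij},f'_{ij}\rangle\big)\Big]\le\mathbb E\big[\mathbf 1_{\mathcal B}\mathbf 1_{\mathcal B'}e^{4U}\big],$$
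where $U=\sum_{i<j}\langle f_{ij},f_{ij}'\rangle$.

Put $\varphi_a=\langle\psi,g_a\rangle$. This function is even, sums to zero, and satisfies $|\varphi_a|\le\zeta\sqrt{KL}/n$. With all sums over $i<j$,
$$\begin{aligned}U={}&-\frac{\|\psi\|^2}K\sum x'_{ij}+\|\psi\|^2\sum_{z_i=z_j}x'_{ij}+\sum_{z_i=z_j}\varphi'_{ij}+\sum_{z'_i=z'_j}\varphi_{ij}\\&-\frac1K\sum\varphi'_{ij}-\frac1K\sum\varphi_{ij}+\sum\langle g_{ij},g'_{ij}\rangle .\end{aligned}$$
The matrix $(x'_{ij})$ is positive semidefinite, so $\sum_{i<j}x'_{ij}\ge-n/2$. The first term is thus at most $L$. By Hölder's inequality, it suffices to prove $\mathbb E[\mathbf 1_{\mathcal B}\mathbf 1_{\mathcal B'}e^{24U'}]\le e^{CL^2}$ for each of the six remaining terms $U'$.

*The last three terms.* These are degenerate U-statistics with kernels bounded by $\zeta/n$, so (F2) applies directly.

*The third and fourth terms.* Given $z\in\mathcal B$, the third term is a sum of $K$ independent degenerate U-statistics, each on at most $2m$ points. For each of them, the quantity $Nb$ in (F2) is at most $48\zeta\sqrt{L/K}$. Their joint contribution is at most $e^{CL}$. The fourth term is symmetric.

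*The second term.* Condition again on $z\in\mathcal B$ and use independence across communities. It suffices to show that
$$\mathbb E\exp\Big(t\sum_{i<j\le N}x'_{ij}\Big)\le e^{CL^2/K}\qquad\text{for }N\le2m,\quad 0<t\le24\zeta L/m.\tag{6}$$

A uniformly random subset of $[N]$ separates each pair with probability $1/2$. By Jensen's inequality, the left side of (6) is at most
$$\max_{S\subseteq[N]}\mathbb E\exp\Big(2t\sum_{i\in S,\,j\notin S}x'_{ij}\Big).$$
Fix $S$, and put
$$d_a=|\{i\in S:z_i'=a\}|-|S|/K,\qquad Q=\frac1m\sum_ad_a^2,\qquad M=2t\max_a|d_a|.$$
Since $mQ=\sum_{i,j\in S}x'_{ij}$, (F2) provides an absolute $c_1>0$ with $\mathbb Ee^{c_1Q}\le2$.

Given the labels in $S$, the expectation equals $(K^{-1}\sum_ae^{2td_a})^{N-|S|}$. Using $\sum_ad_a=0$ and $e^y\le1+y+y^2e^{|y|}/2$, this is at most
$$\exp(\vartheta e^MQ),\qquad\vartheta=(48\zeta L)^2/K.$$
For small $\zeta$ we always have $M\le96\zeta L\le L/2$. Since $L^2/\sqrt K$ is bounded, we also have $\vartheta\max\{e,e^M\}\le c_1/2$.

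On $\{M\le1\}$, Jensen's inequality bounds the contribution by $2^{e\vartheta/c_1}$. On $\{M>1\}$ we have $Q>1/(4t^2m)\ge m/L^2$, so the contribution is at most
$$\mathbb E\big[e^{c_1Q/2};\,Q>m/L^2\big]\le2e^{-c_1m/(2L^2)}\le1/K.$$
The last step uses $m\ge\log^4n$. This proves (6). ∎

*Proof of Lemma A.3.* Define $\phi_G^0$ like $\phi_G$, but without $\mathbf 1_{\mathcal B}$. Then $\|\phi_G-\phi_G^0\|\le\mathbb P(\mathcal B^c)$. There are at most $n^{2D}$ sets $G$ in the sum, and
$$(2n^2)^D\,\mathbb P(\mathcal B^c)^2\le\exp\big(O(\log^3n)-m/4\big)=o(1).$$
It therefore suffices to prove the bound for $\phi_G^0$.

Since $\sum_af_a=0$, we have $\phi_G^0=0$ if $G$ has a vertex of degree one. So let $G$ have $p$ vertices, $s$ edges and minimum degree at least two. Then $s\ge p\ge3$. Lemma A.1 gives
$$\|f_a\|\le2\sqrt{\zeta/n}\,\big(1+\sqrt{KL}\,\mathbf 1\{a=0\}\big).$$
Expand $\mathbb E_z\prod_{ij\in G}\|f_{z_i-z_j}\|$, which bounds $\|\phi_G^0\|$, and use (1). This yields
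$$\|\phi_G^0\|^2\le(16\zeta/n)^s\max_{F\subseteq G}(KL)^{|F|}K^{-2\operatorname{rk}F}.$$

The expression being maximized factors over the components of $F$. A single edge contributes $L/K\le1$. A component with $p'\ge3$ vertices and $s'$ edges contributes
$$(KL)^{s'-p'}L^{p'}K^{2-p'}\le(KL)^{s'-p'}(LK^{-1/3})^{p'}\le2^{p'}(KL)^{s'-p'}.$$

In any subgraph of $G$, the number of edges minus the number of vertices is at most $s-p$. Indeed, any $j$ omitted vertices meet at least $j$ edges of $G$. Applying this to the union of the larger components bounds the maximum by $2^p(KL)^{s-p}$. Hence
$$\|\phi_G^0\|^2\le(32\zeta)^sn^{-p}(L/m)^{s-p}.$$

The number of such $G$ is at most $\binom np\binom{p(p-1)/2}s\le n^p4^sD^{s-p}$. Since $DL/m\to0$,
$$\sum_{1\le|G|\le D}2^{|G|}\|\phi^0_G\|^2\le\sum_{s\ge3}(256\zeta)^s\sum_{j\ge0}(DL/m)^j\le C\zeta^3.\qquad∎$$

*Proof of Lemma A.4.* Put $x=u\sqrt\eta$ and $E=\min\{r\eta u,x\}$. We may assume $E\ge1$. Write $V=H\Delta^\circ H+N$, where $N=H(X-\mathbb EX)H$.

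*Step 1: the norm of $N$.* Every column of $H$ has squared norm at most $r/n$. So $N$ is a sum of independent centered matrices of Frobenius norm at most $2r/(nk)$, and
$$\mathbb E\|N\|_F^2\le4\rho r^2/k,\qquad\sup_{\|G\|_F=1}\operatorname{Var}\langle G,N\rangle\le4\rho/k.$$
We have $\rho u/k\le5\mu^2$ and $ru/(nk)\le5\mu^2/(n\rho)\le5\mu$. By (F1), with probability at least $1-e^{-u}$,
$$\|N\|_F^2\le C\mu^2(1+r/u).\tag{7}$$

*Step 2: the large entries of $N$.* An entry $N_{ij}$ is a linear combination of independent centered Bernoulli variables. Its coefficients are bounded by $b=2r^2/(n^2k)$ and have absolute sum at most 2. Its variance is thus at most $2\rho b$, and
$$\mathbb E\cosh(N_{ij}/b)-1\le e^{2\rho/b}-1\le(2\rho/b)e^{2\rho/b}.$$

Let $V''$ keep the entries of $N$ exceeding $4\rho+2bx$ in absolute value, and let $V'=V-V''$. The inequality $s^2\le C(\cosh s-1)e^{-|s|/2}$ gives
$$\mathbb E\|V''\|_F^2\le Cn^2\rho be^{-x}\le C\mu^2(r/u)e^{-x}.$$
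Also $\|V'\|_\infty\le5\rho+2bx$ and $\|V'\|_F\le\mu+\|N\|_F$.

Split $\epsilon_t=\epsilon_t'+\epsilon_t''$ accordingly. Given the observations of role 1, the Hájek–Rényi inequality applies to $\epsilon''$. After averaging, it gives
$$\mathbb P\Big(\exists j\ge h:\Big|\sum_{i\le j}\epsilon''_{t_i}\Big|\ge\frac{j\mu^2}{200}\Big)\le\frac{C\rho\,\mathbb E\|V''\|_F^2}{h\mu^4}\le\frac{Ce^{-x}}{\eta u^2}\le Ce^{-x}.$$

*Step 3: the remaining entries.* Condition on the observations of role 1, and assume (7). On the range $2^lh\le j<2^{l+1}h$, the maximal Bernstein inequality bounds the corresponding probability for $\epsilon'$ by
$$2\exp\Big(-c\,2^l\min\Big\{\frac{h\mu^2}{\rho(1+r/u)},\ \frac{h\mu^2}\rho,\ \frac{h\mu^2}{bx}\Big\}\Big).$$
The second entry of the minimum equals $r\eta u$. The first is at least $\frac12\min\{r\eta u,x^2\}\ge E/2$. Since $\mu\le n\rho$, we have $\rho/b\ge u/(10r)$, so the third is at least $x/10$.

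Summing over $l\ge0$ gives $Ce^{-cE}$. Together with Steps 1 and 2, this proves the lemma. ∎
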